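\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\intv}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title[The cost of a short filter window]{The cost of a short filter window in Gramian-based representations of single-input LTI systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Data-based image representations of continuous-time systems are computed from a Gramian of filtered derivatives. We bound the error that residual tests on this Gramian can guarantee, over all inputs of bounded energy and all kernels with a given window. The plant has one input and starts at rest, and the output noise is small in $L^2$. For one output, we determine the optimal error at zero frequency up to a factor polynomial in the order and in the product of spectral radius and record length. Up to this factor, a plant-dependent kernel covering half the record is as good as the raw data. For $p$ outputs with equal observability indices, and records that are short relative to the dynamics, the critical window is the fraction $1/(p+1)$ of the record. There an algebraic differentiator is optimal up to a polynomial factor. At any smaller fraction, every kernel and every input lose a factor exponential in the order, and we find its exact rate.
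\end{abstract}

\maketitle

\section{Introduction}

The fundamental lemma~\cite{Willems} describes a controllable linear time-invariant (LTI) system by one sufficiently rich trajectory. In the continuous-time version of~\cite{Schmitz}, the data enter through the Gramian of the input, the output and their derivatives. Othmane, Schmitz, Worthmann and Fla{\ss}kamp~\cite{Source} turn this Gramian into an image representation. They obtain the derivatives from algebraic differentiators~\cite{Mboup}, which are convolutions with a kernel of finite window length, and they justify this by the invariance of the Gramian's image under filtering~\cite[Lemma~7]{Source}. The invariance concerns exact data and does not distinguish one window from another. The design of experiments with a prescribed accuracy is left open there.

Reis, Schmitz and Worthmann~\cite{Reis} have since extended the representation to several outputs and proposed a scaling that eases the rank decisions. A derivative-free representation, which admits step inputs, is given in~\cite{Engeln}. Both representation theorems assume exact data. Noise is treated in~\cite{Wakaiki} for stabilization from given records, and in~\cite{Coulson} in discrete time. The tuning of a differentiator for a single derivative is well studied~\cite{Diekema,Liu,Survey}. The closest analogue of our question concerns sums of exponentials, where balanced Hankel matrices are known to be a good choice~\cite{Hua,Li} and minimax rates are known up to constants that depend on the order~\cite{Batenkov}. We know of no earlier lower bound for filtered Gramians that covers all kernels and all inputs.

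We prove such a bound and show that it is sharp up to polynomial factors. Consider a single-input plant of order $n$ with poles in $|s|\le\rho$, started at rest and observed on $(0,T)$ with $L^2$-bounded output noise. Let $E(\tau)$ be the least small-noise amplification at zero frequency that a residual test on the Gramian can guarantee with window $\tau$. Let $E_0$ be the corresponding quantity for the raw data. Precise definitions are given below.
\begin{itemize}
\item For every single-output plant and all $\tau\le T/2$,
\[
E(\tau)\approx\gamma(\tau)\,\gamma(T-\tau),\qquad E_0\approx\gamma(T/2)^2,
\]
up to factors polynomial in $n$ and $\rho T$. Here $\gamma$ is the value of a minimum-energy problem for the flat output, whose solution is a near-optimal kernel (Theorem~\ref{thm:siso}).
\item For $p$ outputs with equal observability indices and short records, the algebraic differentiator is near-optimal for all $\tau\le T/(p+1)$, and this window length is a sharp threshold (Theorem~\ref{thm:simo}, Corollary~\ref{cor:rate}). For $p=1$, $\rho T=o(n)$ and fixed $\theta\le1/2$, the result reads
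\[
E(\theta T)/E_0=\bigl(4\theta(1-\theta)\bigr)^{-n}e^{o(n)}.
\]
\end{itemize}
For the plant, record length and window used in~\cite{Source}, every kernel and input have an amplification above $2.8\cdot10^5$. A differentiator with window $T/2$ and a step input achieve $35$. All bounds concern worst-case guarantees. They do not bound the error of a particular point estimate under random noise.

Section~\ref{sec:setting} defines the residual test and reduces the problem to one about polynomials. Sections~\ref{sec:siso} and~\ref{sec:simo} prove the two main theorems. Section~\ref{sec:example} treats the example and Section~\ref{sec:conclusion} concludes. Auxiliary inequalities are proved in the appendices.

\textbf{Notation.} Let $\intv=(0,T)$ and $D=\mathrm d/\mathrm dt$. The norms of $L^2(\intv)$ and $L^2(\R)$ are $\|\cdot\|$ and $\|\cdot\|_2$, and $\hat f$ is the Laplace transform of $f$. The set $\G_k(\sigma)$ consists of the real functions in $H^k(\R)$ supported in $[0,\sigma]$. We write $\Var_Jx$ for the total variation of $x\one_J$ on $\R$, jumps at the ends of $J$ included. The letter $C$ denotes absolute constants.

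If $m$ is analytic and bounded in some right half-plane, $m(D)$ is the causal operator on $L^2(\intv)$ with transfer function $m$, and $\|m\|_T$ is its norm. We write $m\equiv\tilde m$ if $m(D)=\tilde m(D)$. We use the following standard facts. The map $m\mapsto m(D)$ respects sums and products, and $m\equiv0$ if $e^{sT}m$ is bounded in a right half-plane. One has $\|m\|_T\le\|m\|_\infty:=\sup_{\re s>0}|m(s)|$, and $\|m\|_T\le\Var_\intv x$ if $m$ has step response $x$. Finally, if a scalar $f\in L^1$ is supported in $[0,\tau]$, then $\hat f(D)e^{i\omega t}=\hat f(i\omega)e^{i\omega t}$ on $(\tau,T)$, so that
\begin{equation}\label{eq:gain}
\|\hat f\|_T\ge\sqrt{1-\tau/T}\,\|\hat f\|_\infty .
\end{equation}

\section{Setting and problem description}\label{sec:setting}

\subsection{Plants and models}
We consider plants
\begin{equation}\label{eq:sys}
P(D)y=Q(D)u,\qquad P\in\R^{p\times p}[s],\quad Q\in\R^{p}[s].
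\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{as}
The matrix $P$ is monic of degree $\nu\ge1$, $\deg Q\le\nu$, and $P,Q$ are left coprime. The plant is at rest for $t<0$. The input is known and satisfies $\|u\|\le1$. The measured output is $y_\eta=y+\eta$ with $\|\eta\|\le\delta$.
\end{assumption}

These are the minimal single-input systems whose observability indices all equal $\nu$. For $p=1$ the condition on the indices is automatic. The order is $n=p\nu$, and we put $N=n+\nu$. With $a=\det P$ and $b=\adj(P)Q$, the column $M=\col(a,b)$ is an image representation of~\eqref{eq:sys}.

A \emph{model} is a pair $(\tilde P,\tilde Q)=(P+X,Q+Y)$ with $\deg X<\nu$ and $\deg Y\le\nu$. Its \emph{defect} is
\[
r=\tilde Pb-\tilde Qa=Xb-Ya .
\]
A true trajectory $M(D)\ell$ leaves the residual $r(D)\ell$ in the model equations. The two transfer functions differ by $\tilde P^{-1}r/a$. In particular, if $a(0)\neq0$, then $r(0)$ measures the error in the static gain.

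The map $(X,Y)\mapsto r$ is a bijection onto the vectors of degree at most $N$. Indeed, both spaces have dimension $p(N+1)$. If $r=0$, a B\'ezout identity $PU+QV=I$ gives $XP^{-1}=XU+YV$. This matrix is both polynomial and strictly proper, so $X=0$ and $Y=0$.

\subsection{Filtered Gramians}
A \emph{kernel with window} $\tau\in(0,T)$ is a nonzero $g\in\G_\nu(\tau)$. As in~\cite{Source}, we extend the data by zero and form
\[
\Gamma_g=\int_\intv WW^\top\mathrm dt,\qquad
W=\col\bigl(g*u,\dots,g^{(\nu)}*u,\;g*y_\eta,\dots,g^{(\nu)}*y_\eta\bigr).
\]
For $c\in\R^{1\times p}$, the filtered residual of a model is
\begin{equation}\label{eq:res}
e_c=(c\hat g\tilde P)(D)y_\eta-(c\hat g\tilde Q)(D)u
=(c\hat gr/a)(D)u+(c\hat g\tilde P)(D)\eta .
\end{equation}
The number $\|e_c\|^2$ is the quadratic form of $\Gamma_g$ at the coefficient vector of $c\,[-\tilde Q\ \ \tilde P]$.

\begin{definition}
A model is \emph{accepted} if $\|e_c\|\le\delta\|c\hat g\tilde P\|_T$ for all $c$. It is \emph{consistent} if its response $\tilde y$ to $u$ from rest satisfies $\|y_\eta-\tilde y\|\le\delta$.
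\end{definition}

\begin{remark}
By~\eqref{eq:res}, $\delta\|c\hat g\tilde P\|_T$ is the smallest data-independent tolerance that never rejects a true model. Any other safe test of this kind therefore accepts at least the same models. This includes a threshold for the numerical null space of $\Gamma_g$, after any scaling, and a quadratic matrix inequality derived from a bound on the Gramian of the filtered noise. A consistent model cannot be ruled out by any method.
\end{remark}

We define the error constant
\[
E(u,g)=\limsup_{\delta\downarrow0}\ \delta^{-1}\sup\bigl\{|r(0)| : \text{the model is accepted for some }\|\eta\|\le\delta\bigr\}.
\]
Replacing $|r(0)|$ by $\max_{|s|\le1/T}|r(s)|$, which is a norm of the whole defect, defines $E^\sharp(u,g)\ge E(u,g)$. Replacing ``accepted'' by ``consistent'' in $E(u,g)$ defines $E_0(u)$. We wish to determine
\[
E(\tau)=\inf_{u,g}E(u,g),\qquad E_0=\inf_uE_0(u),
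\]
where $g$ ranges over the kernels with window $\tau$. Both $u$ and $g$ may depend on the plant. Since $e_c=(c\hat g\tilde P)(D)(y_\eta-\tilde y)$, consistent models are accepted. Hence $E_0\le E(\tau)$. Moreover, $E(\tau)$ is nonincreasing in $\tau$.

\subsection{Two reductions}
Lower bounds come from polynomials that are large at zero but hardly visible in the data.

\begin{lemma}\label{lem:lower}
Let $r\in\R[s]$ be nonzero with $\deg r\le N$. For every input and every kernel,
\[
E(u,g)\ge|r(0)|\,\frac{\min_{|c|=1}\|c\hat gP\|_T}{\|\hat gr/a\|_T},
\qquad E_0(u)\ge\frac{|r(0)|}{\|P^{-1}r/a\|_T}.
\]
\end{lemma}

\begin{proof}
Choose $(X,Y)$ with defect $\col(r,0,\dots,0)$. Take $\eta=0$ and the model $(P+\varepsilon X,Q+\varepsilon Y)$. By~\eqref{eq:res}, it is accepted if
\[
\varepsilon\|\hat gr/a\|_T\le\delta\Bigl(\min_{|c|=1}\|c\hat gP\|_T-\varepsilon\|\hat gX\|_T\Bigr).
\]
It is consistent if $\varepsilon\|(I+\varepsilon P^{-1}X)^{-1}\|_T\,\|P^{-1}r/a\|_T\le\delta$. Letting $\delta\downarrow0$ gives both claims.
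\end{proof}

Upper bounds come from a step input and a test function $h$, which occupies the part of the record not used by $g$.

\begin{lemma}\label{lem:upper}
Let $u=T^{-1/2}$ on $\intv$. Let $g\in\G_\nu(\tau)$ and $h\in\G_n(T-\tau)$ have integral one. Then
\[
E(u,g)\le2\sqrt T\,\|\hat gP\|_T\,\|a(D)h\|_2 .
\]
If $g,h\ge0$, then $E^\sharp(u,g)$ is at most $20$ times this bound.
\end{lemma}

\begin{proof}
Fix a model, a unit row $c$ and $s_0\in\C$. Let $z$ and $\varphi$ be the causal functions with transforms
\[
\hat z=T^{-1/2}\,\frac{c\hat gr}{sa},\qquad \hat\varphi=\Bigl(1+\frac{s_0}{s-s_0}\Bigr)a\hat h .
\]
Then $z=(c\hat gr/a)(D)u$ on $\intv$, and Young's inequality gives $\|\varphi\|\le e^{|s_0|T}\|a(D)h\|_2$. The continuous function $\sqrt T\,\varphi*z$ is the convolution of $e^{s_0t}\one_{t>0}$ with $cr(D)(g*h)$, which is supported in $[0,T]$. For $t\ge T$ it therefore equals $cr(s_0)\hat g(s_0)\hat h(s_0)e^{s_0t}$. The Cauchy--Schwarz inequality at $t=T$ yields
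\begin{equation}\label{eq:eval}
\bigl|cr(s_0)\,\hat g(s_0)\hat h(s_0)e^{s_0T}\bigr|\le\sqrt T\,e^{|s_0|T}\|a(D)h\|_2\,\|z\|.
\end{equation}
In particular, the linear map $(X,Y)\mapsto(\hat gr/a)(D)u$ is injective.

For an accepted model, \eqref{eq:res} gives $\|z\|\le2\delta(\|\hat gP\|_T+\|\hat gX\|_T)$ for every unit $c$. Injectivity on a finite-dimensional space now forces $X=O(\delta)$, uniformly over the accepted models. Hence $\|z\|\le2\delta\|\hat gP\|_T+O(\delta^2)$, and $s_0=0$ gives the first claim.

If $g,h\ge0$, then $\hat g(s_0)\hat h(s_0)e^{s_0T}$ is an average of $e^{s_0t}$ over $t\in[0,T]$. For $|s_0|\le1/T$, its real part is at least $e^{-1}\cos1$. Since $|r(s_0)|\le\sqrt2\max_c|cr(s_0)|$ and $\sqrt2\,e^2/\cos1<20$, the second claim follows from~\eqref{eq:eval}.
\end{proof}

\section{Optimal windows for one output}\label{sec:siso}

In this section $p=1$, so $P=a$, $\nu=n$ and $N=2n$. The plant and the record length are arbitrary. Let the roots of $a$ lie in $|s|\le\rho$, and put
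\[
K=600\,n^2(1+\rho T).
\]

\subsection{Kernels of minimal energy}
For $0<\sigma\le T$, define
\begin{equation}\label{eq:gamma}
\gamma(\sigma)=\sqrt\sigma\,\min\Bigl\{\|a(D)g\|_2 : g\in\G_n(\sigma),\ \textstyle\int g=1\Bigr\}.
\end{equation}
Here $a(D)g$ is the input that makes the flat output follow the pulse $g$. We need a Markov-type inequality, which is proved in Appendix~\ref{app:markov}.

\begin{lemma}\label{lem:markov}
Let $q(D)Z=0$, where $q\ne0$ has degree at most $2n+1$ and all its roots in $|s|\le\rho$. Let $J=(t_0,t_0+\sigma)$ with $\sigma\le T$, and let $J'=(t_0,t_0+\sigma+\sigma/K)$. Then $\Var_JZ$ and $\Var_{J'}Z$ are at most $CK\sigma^{-1/2}\|Z\|_{L^2(J)}$.
\end{lemma}

The next lemma describes the dual solution of~\eqref{eq:gamma}. For $a=s^n$, the function $A_\sigma$ is a Legendre polynomial.

\begin{lemma}\label{lem:dual}
There is $r_\sigma\in\R[s]$ with $\deg r_\sigma\le n$ and $r_\sigma(0)=\gamma(\sigma)$ such that the step response $A_\sigma$ of $r_\sigma/a$ satisfies
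\[
\|A_\sigma\|_{L^2(0,\sigma)}=\sqrt\sigma,\qquad A_\sigma\one_{(0,\sigma)}=a(-D)g_\sigma\quad\text{for some }g_\sigma\in\G_n(\sigma).
\]
Moreover, every $g\in\G_n(\sigma)$ satisfies
\begin{equation}\label{eq:dom}
\|r_\sigma(D)g\|_2\le CK\|a(D)g\|_2,\qquad \|r_\sigma\hat g\|_\infty\le CK^{3/2}\|a\hat g\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ be the solution of $a(D)Z=1$ that is orthogonal to $\ker a(D)$ in $L^2(0,\sigma)$. Solve $a(-D)g_0=Z$ on $(0,\sigma)$ with zero initial values. By Green's formula and the orthogonality, $g_0,\dots,g_0^{(n-1)}$ vanish at $\sigma$, so $g_0\in\G_n(\sigma)$. Since $|a(i\omega)|=|a(-i\omega)|$, every $g\in\G_n(\sigma)$ satisfies $\|a(-D)g\|_2=\|a(D)g\|_2$, and
\[
\int g=\int Z\,a(-D)g\le\|Z\|_{L^2(0,\sigma)}\|a(D)g\|_2 ,
\]
with equality for $g_0$. Thus $\gamma(\sigma)=\sqrt\sigma/\|Z\|_{L^2(0,\sigma)}$. Put $A_\sigma=\gamma(\sigma)Z\one_{t>0}$ and $g_\sigma=\gamma(\sigma)g_0$. As $Da(D)Z=0$, we have $\hat A_\sigma=r_\sigma/(sa)$ with $\deg r_\sigma\le n$. For $t>0$ we get $r_\sigma(0)=a(D)A_\sigma=\gamma(\sigma)$.

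Let $\varepsilon=\sigma/K$, and let $f\in H^n(\R)$ be supported in $[0,\sigma+\varepsilon]$. The function $r_\sigma(D)f=DA_\sigma*a(D)f$ is supported in the same interval. On that interval it depends only on the values of $A_\sigma$ in $(0,\sigma+\varepsilon)$. Lemma~\ref{lem:markov} therefore gives $\|r_\sigma(D)f\|_2\le CK\|a(D)f\|_2$, which contains the first bound in~\eqref{eq:dom}. Now take $f=g*(e^{i\omega t}\one_{(0,\varepsilon)})$, so that $\hat f(i\omega)=\varepsilon\hat g(i\omega)$. Then
\[
\varepsilon\,|r_\sigma(i\omega)\hat g(i\omega)|\le\sqrt{2\sigma}\,\|r_\sigma(D)f\|_2\le CK\sqrt{\sigma\varepsilon}\,\|a\hat g\|_\infty ,
\]
which is the second bound.
\end{proof}

\subsection{A defect that no kernel detects}
We multiply the dual solutions for the lengths $\tau$ and $T-\tau$. Each is controlled only on its own interval. Causality and an all-pass correction extend this control to the whole record.

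\begin{proposition}\label{prop:hidden}
Let $\tau\le T/2$. There is $r\in\R[s]$ with $\deg r\le2n$, $r(0)=\gamma(\tau)\gamma(T-\tau)$ and
\[
\|\hat gr/a\|_T\le CK^{5/2}\|a\hat g\|_T\qquad\text{for all }g\in\G_n(\tau).
\]
There is also $r_*\in\R[s]$ with $\deg r_*\le2n$, $r_*(0)=\gamma(T/2)^2$ and $\|r_*/a^2\|_T\le CK^2$.
\end{proposition}

\begin{proof}
Put $\sigma=T-\tau$, $m_1=r_\tau/a$ and $m_2=r_\sigma/a$. Let $H_1$ and $H_2$ be the transfer functions with step responses $A_\tau\one_{(0,\tau)}$ and $A_\sigma\one_{(0,\sigma)}$. By Lemma~\ref{lem:markov}, $\|H_i\|_T\le CK$. The functions $e^{s\tau}(m_1-H_1)$ and $e^{s\sigma}(m_2-H_2)$ are proper and rational. Hence $(m_1-H_1)(m_2-H_2)\equiv0$, that is,
\begin{equation}\label{eq:split}
m_1m_2\equiv m_1H_2-H_1H_2+H_1m_2 .
\end{equation}

We first correct the last term. Let $k=r_\sigma(D)g_\tau$. Since $\tau\le\sigma$, we have $g_\tau\in\G_n(\sigma)$, and~\eqref{eq:dom} gives $\|k\|_2\le CK\sqrt\tau$. The step response $x$ of $H_1m_2$ has the transform $a(-s)\hat k(s)/a(s)$, so $a(D)x=a(-D)k$ as distributions on $\R$. Let $z\in L^2(\R)$ be the function with Fourier transform
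\[
\frac{a(-i\omega)}{a(i\omega)}\,\hat k(i\omega).
\]
The quotient has modulus one almost everywhere. Thus $z$ is real, $\|z\|_2\le CK\sqrt\tau$, and $a(D)z=a(-D)k$. It follows that $x-z\in\ker a(D)$. The transform of $(x-z)\one_{t>0}$ is therefore $d/a$ for some $d\in\R[s]$ with $\deg d<n$, and $z\one_{t>0}$ is the step response of
\[
m_3=H_1m_2-sd/a .
\]
On $(0,\tau)$ we have $a(D)z=r_\sigma(D)A_\tau$, hence $Da(D)^2z=0$. On $(\tau,T)$ we have $a(D)z=0$. Applying Lemma~\ref{lem:markov} on both intervals gives
\[
\|m_3\|_T\le\Var_{(0,\tau)}z+\Var_{(\tau,T)}z\le CK\tau^{-1/2}\|z\|_2\le CK^2 .
\]

Now set $r=r_\tau r_\sigma-sda$. This polynomial has the required degree and value at zero. By~\eqref{eq:split},
\[
\hat gr/a=a\hat g\,(m_1m_2-sd/a)\equiv(r_\tau\hat g)H_2+a\hat g\,(m_3-H_1H_2).
\]
By~\eqref{eq:dom}, the right-hand side has norm at most $CK^{5/2}\|a\hat g\|_\infty$. By~\eqref{eq:gain}, $\|a\hat g\|_\infty\le\sqrt2\|a\hat g\|_T$.

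For $\tau=\sigma=T/2$ we have $m_1=m_2$ and $H_1=H_2$. Then $r_*=r_\tau^2-2sda$ satisfies $r_*/a^2\equiv2m_3-H_1^2$, which proves the second claim.
\end{proof}

\subsection{The optimal error}
We can now determine both error constants.

\begin{theorem}\label{thm:siso}
Let Assumption~\ref{as} hold with $p=1$, and let $0<\tau\le T/2$. Then
\[
\frac{\gamma(\tau)\gamma(T-\tau)}{CK^{5/2}}\le E(\tau)\le3\,\gamma(\tau)\gamma(T-\tau)
\]
and
\[
\frac{\gamma(T/2)^2}{CK^2}\le E_0\le E(T/2)\le3\,\gamma(T/2)^2 .
\]
The upper bounds are achieved by the step input and the minimizer in~\eqref{eq:gamma}, which depends on $a$.
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma~\ref{lem:lower} and Proposition~\ref{prop:hidden}. For the upper bounds, let $g$ and $h$ be the minimizers for the lengths $\tau$ and $T-\tau$. Then $\|a\hat g\|_T\le\|a(D)g\|_{L^1}\le\gamma(\tau)$ and $\sqrt T\|a(D)h\|_2\le\sqrt2\,\gamma(T-\tau)$. Lemma~\ref{lem:upper} gives the claim.
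\end{proof}

The same polynomial limits any quantitative version of the rank invariance in~\cite[Lemma~7]{Source}. The following statement involves no limit in $\delta$.

\begin{corollary}\label{cor:gap}
In the setting of Theorem~\ref{thm:siso}, fix any input and any kernel with window $\tau$. Let $|a|$ be the Euclidean norm of the coefficients of $a$, and suppose that
\[
\delta>\frac{CK^{5/2}\,|a|\,|M(0)|}{\gamma(\tau)\gamma(T-\tau)} .
\]
Then, for some $\|\eta\|\le\delta$, the Gramian of the filtered noise alone has norm larger than the second smallest eigenvalue $\lambda_2$ of the noise-free Gramian.
\end{corollary}

\begin{proof}
The coefficient vector of $(-b,a)$ is a null vector of the noise-free Gramian. Take $(-Y,X)$ with the defect $r$ of Proposition~\ref{prop:hidden}, and let $R$ be the component of its coefficient vector orthogonal to that null vector. The defect is unchanged, so $|r(0)|\le|R||M(0)|$. Hence
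\[
\sqrt{\lambda_2}\le\frac{\|\hat gr/a\|_T}{|R|}\le\frac{CK^{5/2}\|a\hat g\|_T|M(0)|}{\gamma(\tau)\gamma(T-\tau)} .
\]
The noise Gramian has norm at least $\|(a\hat g)(D)\eta\|^2/|a|^2$. The supremum of this quantity over $\eta$ is $\delta^2\|a\hat g\|_T^2/|a|^2$.
\end{proof}

\section{Algebraic differentiators and several outputs}\label{sec:simo}

We now allow any $p$ and use a kernel that depends only on $\nu$ and $\tau$. The coefficients of the plant enter only through
\[
\kappa=\max\bigl\{\|a/s^n\|_T,\ \|s^n/a\|_T,\ \|s^{-\nu}P\|_T,\ \|s^\nu P^{-1}\|_T\bigr\}.
\]
By a short record we mean one for which $\kappa$ is moderate.

\begin{remark}\label{rem:kappa}
For a fixed plant, $\kappa\to1$ as $T\to0$. For $p=1$,
\[
\log\kappa\le\rho T+2\sqrt{n\rho T}.
\]
Indeed, for every $x>0$, the coefficient of $s^{-j}$ in $(a/s^n)^{\pm1}$ has modulus at most $\binom{n+j-1}{j}\rho^j\le(1+1/x)^n(1+x)^j\rho^j$, and $\|s^{-j}\|_T\le T^j/j!$. Summing gives $\log\kappa\le n/x+(1+x)\rho T$, and we minimize over $x$. For any $p$, a chain of $n$ integrators measured after every $\nu$-th one has $P=s^\nu I-S$ with a shift matrix $S$, so that $\kappa\le e^T$.
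\end{remark}

\subsection{Extremal functions on a slit plane}
For $w>0$, the map $s=2w\zeta/(1-\zeta^2)$ sends the unit disc conformally onto
\[
\Omega_w=\C\setminus\{i\omega:|\omega|\ge w\}.
\]
Let $\zeta_w(s)$ be its inverse. For an integer $k\ge1$ and a length $\sigma$, put $w=2k/\sigma$, $\zeta=\zeta_w$ and
\[
\Phi_{k,\sigma}=\zeta^{-k}\exp\Bigl(-k\,\frac{1+\zeta}{1-\zeta}\Bigr).
\]
Since $s\sigma=4k\zeta/(1-\zeta^2)$, we have $e^{s\sigma}\Phi_{k,\sigma}=\zeta^{-k}\exp\bigl(-k\frac{1-\zeta}{1+\zeta}\bigr)$. Therefore
\begin{equation}\label{eq:Phi}
|\zeta^k\Phi_{k,\sigma}|\le\min\{1,e^{-\sigma\re s}\}\ \text{ on }\Omega_w,\qquad
\lim_{s\to0}s^k\Phi_{k,\sigma}=\Bigl(\frac{4k}{e\sigma}\Bigr)^k .
\end{equation}
The following two lemmas are proved in Appendix~\ref{app:slit}. The first is a standard estimate for Faber expansions, cf.~\cite{Kovari}. The second is a form of the Schwarz lemma.

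\begin{lemma}\label{lem:faber}
Let $\zeta_w^k\Psi$ be analytic on $\Omega_w$, real on $\R$ and bounded by $B$. There is a real polynomial $\Pi$ in $1/s$ of degree at most $k$ such that $|\Psi-\Pi|\le(3+2\log k)B$ on $\Omega_w$ and $|\Pi|\le(2+2\log k)B$ on the slits.
\end{lemma}

\begin{lemma}\label{lem:schwarz}
Let $g\in\G_k(\sigma)$ and $F=s^k\hat g$. Then $\|F\Phi_{k,\sigma}\|_\infty\le\|F\|_\infty$ and $\|\hat g\|_\infty\le\bigl(e\sigma/(4k)\bigr)^k\|F\|_\infty$.
\end{lemma}

\subsection{The critical window}
Define
\[
\Lambda(\tau)=\Bigl(\frac{4\nu}{e\tau}\Bigr)^{\nu}\Bigl(\frac{4n}{e(T-\tau)}\Bigr)^{n},\qquad \tau_*=\frac{\nu T}{N}=\frac T{p+1},
\]
so that $\Lambda(\tau_*)=(4N/(eT))^N$. Let $j_{k,\sigma}$ be the multiple of $t^k(\sigma-t)^k\one_{(0,\sigma)}$ with integral one. It is the algebraic differentiator kernel of~\cite[Appendix~A]{Source} with $\alpha_{\rm diff}=\beta_{\rm diff}=k$ and $N_{\rm diff}=0$.

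\begin{theorem}\label{thm:simo}
Let Assumption~\ref{as} hold and let $0<\tau\le\tau_*$. With the step input $u=T^{-1/2}$,
\[
\frac{\Lambda(\tau)}{C\kappa^2\log^2N}\le E(\tau)\le E^\sharp(u,j_{\nu,\tau})\le C\kappa^2N\Lambda(\tau).
\]
Moreover, $E_0\ge\Lambda(\tau_*)/(C\kappa^2\log N)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By Rodrigues' formula, $j_{k,\sigma}^{(k)}$ is a multiple of a Legendre polynomial. Together with Stirling's formula, this gives
\[
\sqrt\sigma\,\|j_{k,\sigma}^{(k)}\|_2=\sqrt{2k+1}\,\frac{(2k)!}{k!\,\sigma^k}\le\sqrt{4k+2}\,\Bigl(\frac{4k}{e\sigma}\Bigr)^k .
\]
For $g=j_{\nu,\tau}$ and $h=j_{n,T-\tau}$ we have $\|\hat gP\|_T\le\kappa\sqrt\tau\|g^{(\nu)}\|_2$ and $\|a(D)h\|_2\le\kappa\|h^{(n)}\|_2$. Since $T\le2(T-\tau)$, Lemma~\ref{lem:upper} gives the upper bound.

\emph{Raw data.} We discard multiples of $e^{-sT}$, as in~\cite{Sarason}. Let $\Pi_0$ be given by Lemma~\ref{lem:faber} for $\Phi_{N,T}$. By~\eqref{eq:Phi}, $\Phi_{N,T}\equiv0$, so
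\[
\|\Pi_0\|_T\le\|\Pi_0-\Phi_{N,T}\|_\infty\le C\log N .
\]
The polynomial $r=s^N\Pi_0$ has $r(0)=\Lambda(\tau_*)$, and $P^{-1}r/a=(s^\nu P^{-1})(s^n/a)\Pi_0$. Lemma~\ref{lem:lower} gives the bound on $E_0$.

\emph{Filtered data.} Put $\Phi_1=\Phi_{\nu,\tau}$ and $\Phi_2=\Phi_{n,T-\tau}$, with slit parameters $w_1=2\nu/\tau$ and $w_2=2n/(T-\tau)$. The hypothesis $\tau\le\tau_*$ says precisely that $w_1\ge w_2$. Thus the slits of $\Omega_{w_1}$ lie inside those of $\Omega_{w_2}$.

Let $\Pi_2$ be given by Lemma~\ref{lem:faber} for $\Phi_2$. Then $\zeta_{w_1}^n\Pi_2$ is a polynomial in $\zeta_{w_1}$. By the inclusion of the slits, it is bounded by $C\log N$ on the unit circle, and hence in the disc. It follows that $|\zeta_{w_1}^N\Phi_1\Pi_2|\le C\log N$ on $\Omega_{w_1}$. A second use of Lemma~\ref{lem:faber} gives a polynomial $\Pi$ in $1/s$ of degree at most $N$ with $|\Phi_1\Pi_2-\Pi|\le C\log^2N$. By~\eqref{eq:Phi}, $r=s^N\Pi$ satisfies $r(0)=\Lambda(\tau)$.

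Let $g$ be any kernel with window $\tau$, and let $F=s^\nu\hat g$. In the right half-plane,
\[
F\Pi=F\Phi_1\Phi_2-F\Phi_1(\Phi_2-\Pi_2)-F(\Phi_1\Pi_2-\Pi).
\]
The first term is $\equiv0$ by~\eqref{eq:Phi}. The second is bounded by $C\log N\,\|F\|_\infty$ by Lemma~\ref{lem:schwarz}, and the third by $C\log^2N\,\|F\|_\infty$. With~\eqref{eq:gain} and $\tau\le T/2$, we obtain
\[
\|\hat gr/a\|_T=\|F\Pi\,s^n/a\|_T\le C\kappa\log^2N\,\|F\|_T .
\]
For a unit row $c$, the identity $cF=(c\hat gP)(s^\nu P^{-1})$ gives $\|F\|_T\le\kappa\|c\hat gP\|_T$. Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\begin{corollary}\label{cor:rate}
Fix $p$ and $\theta\in(0,1)$, and put $\theta_*=1/(p+1)$. Consider a sequence of plants and record lengths that satisfy Assumption~\ref{as}, with $n\to\infty$ and $\log\kappa=o(n)$. Then
\[
\frac1N\log\frac{E(\theta T)}{E_0}\longrightarrow
\begin{cases}
\theta_*\log\dfrac{\theta_*}{\theta}+(1-\theta_*)\log\dfrac{1-\theta_*}{1-\theta},&\theta<\theta_*,\\[1.5ex]
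0,&\theta\ge\theta_*.
\end{cases}
\]
For $p=1$, the condition on $\kappa$ holds whenever $\rho T=o(n)$.
\end{corollary}

\begin{proof}
For $\theta\le\theta_*$, Theorem~\ref{thm:simo} and $E_0\le E(\tau_*)$ show that the ratio equals $e^{o(n)}\Lambda(\theta T)/\Lambda(\tau_*)$. For larger $\theta$, use $E_0\le E(\theta T)\le E(\tau_*)$. The last statement follows from Remark~\ref{rem:kappa}.
\end{proof}

The limit for $\theta<\theta_*$ is a Kullback--Leibler divergence, so it is strictly positive.

\section{Numerical example}\label{sec:example}

The plant simulated in~\cite{Source} has $a=(s^2+1)(s+2)$ and $b=s^2+2$. The record length there is $T=3\pi$ and the window is $\tau=0.084$. The general constants above are too crude for $n=3$, so we apply the lemmas directly, under Assumption~\ref{as}. We have
\[
|a(i\omega)|^2=\omega^6+2\omega^4-7\omega^2+4\ge\omega^6-17/8 ,
\]
and hence $|\omega|^3\le|a(i\omega)|+3/2$.

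Let $g$ be any kernel with window $0.084$. Lemma~\ref{lem:schwarz} gives
\[
\|a\hat g\|_\infty\ge\Bigl(\bigl(12/(e\tau)\bigr)^3-3/2\Bigr)\|\hat g\|_\infty\ge1.45\cdot10^5\,\|\hat g\|_\infty .
\]
For $r=s^2+1$ we have $\|\hat gr/a\|_T\le\|\hat g\|_\infty/2$. Lemma~\ref{lem:lower} and~\eqref{eq:gain} now yield
\[
E(0.084)>2.8\cdot10^5 .
\]

For comparison, take $\sigma=T/2$ and $g=h=j_{3,\sigma}$. Plancherel's theorem gives
\[
\sigma\|a(D)g\|_2^2=\frac{100800}{\sigma^6}+\frac{2\cdot1120}{\sigma^4}-\frac{7\cdot280}{11\sigma^2}+\frac{4\cdot700}{429}<12.3 .
\]
By Lemma~\ref{lem:upper}, the step input achieves $E(u,g)\le2\sqrt2\cdot12.3<35$. The longer window thus improves the guaranteed error by a factor of more than $8000$ over every input and kernel with the original window.

\section{Conclusion and outlook}\label{sec:conclusion}

Filtered trajectories obey the same equations as the original ones, so a long window introduces no bias into the null space of the Gramian. The window does decide how much noise a residual test can tolerate. For single-input plants at rest with one output, half the record suffices to match the raw data at zero frequency, up to a factor polynomial in $n$ and $\rho T$. For short records and $p$ outputs with equal observability indices, the fraction $1/(p+1)$ is necessary and sufficient at the exponential scale. In that regime, no other kernel improves on the algebraic differentiator by an exponential factor.

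We have not treated several inputs, unequal observability indices or unknown initial states. Estimators that use the entries of $\Gamma_g$ other than through residuals, such as instrumental variable methods, are covered only by the bounds on $E_0$. The polynomial factors in both theorems have not been optimized.

\appendix

\section{A Markov inequality}\label{app:markov}

We prove Lemma~\ref{lem:markov} with $J=(0,\sigma)$ and $m=\deg q\le3n$. K\'os~\cite{Kos} (see also~\cite[Section~1]{Erdelyi}) showed that
\[
|f(0)|\le2m\|f\|_{L^2(0,1)}\qquad\text{for }f(t)=\sum_{j=1}^mc_je^{\lambda_jt},\quad c_j,\lambda_j\in\C,\ \re\lambda_j\ge0 .
\]
By continuity, this extends to repeated exponents. Apply it to $e^{\rho t}Z(t)$ on an interval of length $\min\{\sigma,1/\rho\}$, and likewise to $e^{\rho t}Z(\sigma-t)$. We obtain
\[
|Z(0)|^2,\ |Z(\sigma)|^2\le\beta\|Z\|_{L^2(J)}^2,\qquad\beta=4e^2m^2(1/\sigma+\rho).
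\]

We now use a triangularization argument known from M\"untz polynomials, cf.~\cite[Lemma~12.12]{Erdelyi}. Choose an $L^2(J)$-orthonormal basis $v_1,\dots,v_m$ of the complex space $\ker q(D)$ in which $D$ is upper triangular. The diagonal entries have modulus at most $\rho$. For $i<j$, integration by parts gives
\[
\langle Dv_j,v_i\rangle=v_j(\sigma)\overline{v_i(\sigma)}-v_j(0)\overline{v_i(0)} .
\]
Since $\sum_i|v_i(0)|^2$ and $\sum_i|v_i(\sigma)|^2$ are at most $\beta$, the strictly upper triangular part has Frobenius norm at most $2\beta$. Thus $D$ has norm at most $\rho+2\beta\le K/\sigma$ on $\ker q(D)$.

From $\sup_J|Z|\le\sigma^{-1/2}\|Z\|_{L^2(J)}+\sigma^{1/2}\|Z'\|_{L^2(J)}$ we get
\[
\Var_JZ\le2\sup_J|Z|+\sigma^{1/2}\|Z'\|_{L^2(J)}\le4K\sigma^{-1/2}\|Z\|_{L^2(J)} .
\]
For $\varepsilon=\sigma/K$, the shifted function $Z(\cdot+\varepsilon)=e^{\varepsilon D}Z$ has $L^2(J)$-norm at most $e\|Z\|_{L^2(J)}$. Since $J'=J\cup(J+\varepsilon)$, the bound for $J'$ follows.\qed

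\section{Estimates on the slit plane}\label{app:slit}

\begin{proof}[Proof of Lemma~\ref{lem:faber}]
Regard $\Psi$ as a function of $\zeta$, and let $U(\zeta)=\sum_{j=1}^kc_j\zeta^{-j}$ be its principal part. Then $\zeta^kU$ consists of the first $k$ Taylor terms of a function bounded by $B$ in the disc. By Landau's theorem~\cite{Landau}, such a partial sum is bounded on $|\zeta|=1$ by
\[
B\sum_{j<k}\binom{2j}{j}^216^{-j}\le(1+\log k)B .
\]
Put $\Pi=U(\zeta)+U(-1/\zeta)$. This Laurent polynomial is invariant under $\zeta\mapsto-1/\zeta$, so it is a real polynomial of degree at most $k$ in $1/\zeta-\zeta=2w/s$. On the unit circle, $|\Pi|\le(2+2\log k)B$. The difference $\Psi-\Pi$ is analytic and bounded in the disc, and its boundary values are at most $(3+2\log k)B$ almost everywhere. The same bound therefore holds inside.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schwarz}]
Write $\Phi=\Phi_{k,\sigma}$ and $w=2k/\sigma$. The entire function $F$ vanishes to order $k$ at zero and satisfies $|F(s)|\le\|g^{(k)}\|_{L^1}\max\{1,e^{-\sigma\re s}\}$. By~\eqref{eq:Phi}, $e^{s\sigma}\Phi F$ is analytic and bounded on $\Omega_w$. On the slits $|e^{s\sigma}\Phi|=1$, so the boundary values are at most $\|F\|_\infty$. Passing to the disc, we conclude that $|e^{s\sigma}\Phi F|\le\|F\|_\infty$ on $\Omega_w$. This implies the first claim.

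For $s=i\omega$ with $|\omega|<w$ we have $\zeta=it$ with $|t|<1$. With $x=2/(1+t^2)\in(1,2]$,
\[
|s^k\Phi|=(wxe^{1-x})^k\ge(2w/e)^k ,
\]
and hence $|\hat g(i\omega)|\le(e/(2w))^k\|F\|_\infty$. For $|\omega|\ge w$, the same bound follows from $|\hat g(i\omega)|\le w^{-k}\|F\|_\infty$. Since $e/(2w)=e\sigma/(4k)$, the second claim follows.
\end{proof}

\end{document}
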